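# Radon Transform Inversion beyond the Shearlet Rate using Total Variation Post-filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Shearlet and curvelet thresholding recover an image with $C^2$ edges from Radon data in white noise of level $\varepsilon$ with mean square error $\varepsilon^{4/5}$, up to logarithms. This guarantee does not improve when the edges are smoother. In practice, the result is often post-filtered by total variation minimization to remove artifacts. We show that a suitably designed post-filter improves the rate itself. Our estimator keeps only the coarse-scale part of the shearlet reconstruction and obtains the rest by minimizing the total variation plus a band-pass data term.

Let $\beta\ge2$, and suppose that the image is $C^\beta$ away from finitely many separated closed $C^\beta$ curves, with jumps bounded away from zero. Then the mean square error is $\varepsilon^{2\beta/(2\beta+1)}$ up to logarithms, and no estimator has a better exponent. With overwhelming probability, the minimizer has exactly the right number of edges and locates them at the same rate in Hausdorff distance. One convex problem suffices when the jump along each curve is constant. Variable jumps require a preliminary convex feasibility problem.

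## 1 Introduction

In computerized tomography and in several forms of radar imaging, an object $f$ is observed through its Radon transform
$$Rf(\theta,t)=\int_{x\cdot\theta=t}f,\qquad \theta\in S^1,\ t\in\mathbb R .$$
The standard model for noisy measurements is
$$Y=Rf+\varepsilon W, \tag{1}$$
where $W$ is Gaussian white noise on $S^1\times\mathbb R$. Since $R$ damps high frequencies, the inversion must be regularized. When $f$ has edges, the mean square error (MSE) is governed by how sharply and accurately they are reproduced.

In this paper we show that total variation minimization can restore smooth edges from a blurred linear reconstruction with essentially the best possible accuracy. This holds for every order of smoothness $\beta\ge 2$.

### 1.1 Historical Background and Motivation

For images that are $C^2$ away from a $C^2$ curve, linear methods have MSE of order $\varepsilon^{1/2}$, and the wavelet–vaguelette decomposition [9] gives $\varepsilon^{2/3}$. Candès and Donoho [1] proved that curvelet thresholding attains $\varepsilon^{4/5}$, up to logarithms, and that this exponent is optimal. Colonna, Easley, Guo and Labate [5] obtained the same rate with shearlets.

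The exponent $4/5$ reflects parabolic scaling, which approximates an edge by straight segments. The estimator of [5] has bandwidth of order $\varepsilon^{-4/5}$, so it blurs every edge over a width of order $\varepsilon^{4/5}$, however smooth that edge may be. For direct observations, higher regularity can be exploited by fitting the boundary [14] or by searching a library of geometrically adapted bases [10].

Our starting point is an experiment in [5, Section 5]. After thresholding, the discarded coefficients are refilled by a total variation diffusion [13], which gains between 0.06 and 0.33 dB. Related combinations of frames with total variation [17] were proposed by Candès and Guo [3] and by Durand and Froment [11]. Their statistical theory is due to del Álamo, Li and Munk [7, 8]. It establishes near-optimality over bounded functions of bounded variation, where the exponent for (1) is $2/3$. Faster rates for total variation denoising are known for images made of axis-parallel rectangles; see [20] and its references.

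It is natural to ask whether such a hybrid can converge faster than thresholding. We construct one whose MSE is
$$O\big(\log^p(\varepsilon^{-1})\,\varepsilon^{2\beta/(2\beta+1)}\big) \tag{2}$$
for piecewise $C^\beta$ images with separated closed $C^\beta$ edges and nonvanishing jumps. The exponent exceeds $4/5$ for every $\beta>2$, tends to $1$ as $\beta\to\infty$, and cannot be improved. To our knowledge, no total variation method was previously known to exceed $4/5$ in this problem.

The main step is a deterministic result, Theorem 3.3. Suppose that the image is known at resolution about $\sigma$ with error $\delta\ge\sigma^{\beta-1}$. Then the minimizer is exactly piecewise constant, and its edges lie within $\sigma\delta$ of the true ones, up to logarithms. The linear dependence on $\delta$ is what produces (2).

Several ideas in the proof have earlier sources. Constructing a candidate and then certifying it by duality is the primal–dual witness method [19]. Our certificate is a version for curves of those used in the super-resolution of point sources [2, 12]. Certificates were used to localize edges in [4], and total variation was combined with a smoothing data term in [16].

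The closest result is that of De Castro, Duval and Petit [6]. For a fixed operator and small noise, they show that the minimizer has the same structure as a piecewise constant unknown, provided that a non-degenerate source condition holds. Here we assume no source condition. We construct the certificate, with bounds that remain effective as the operator changes with $\varepsilon$.

Our post-filter differs from the diffusion used in [5], about which we prove nothing. We do not treat corners, junctions or vanishing jumps. The results are asymptotic, and the powers of the logarithm are not optimized.

### 1.2 Organization of the Paper

Section 2 defines the post-filter. Section 3 proves that it recovers edges from coarse-scale information. Section 4 applies this to noisy Radon data and proves the upper and lower bounds. Two technical lemmas are proved in the Appendix.

## 2 Shearlet Representation and the Post-filter

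Fix an odd integer $n\ge3$, a smoothness $\beta\in[2,n]$ and a constant $A\ge1$. The space $C^\beta$ consists of functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the last of which are Hölder continuous of order $\beta-\lceil\beta\rceil+1$.

Throughout, $\sigma>0$ is a small scale and $L=\log(1/\sigma)$. For a kernel $v$ on $\mathbb R^2$, we put $v_\sigma=\sigma^{-2}v(\cdot/\sigma)$. Constants $C$ depend only on $n$, $A$ and fixed auxiliary functions. We write $a\lesssim b$, or $a=O_*(b)$, if $|a|\le CL^{p}b$ with an exponent $p$ depending only on $n$. The symbol $O(\sigma^\infty)$ means $O(\sigma^j)$ for every $j$.

With $\hat v(\xi)=\int v(x)e^{-ix\cdot\xi}dx$, the Fourier slice theorem gives
$$R^*R=4\pi(-\Delta)^{-1/2},\qquad \|Rv\|_2^2=2\iint\frac{v(x)v(x')}{|x-x'|}\,dx\,dx'. \tag{3}$$

The Parseval frame of shearlets [5] consists of a coarse-scale system and of directional elements $\psi_\mu$ at scales $j\ge j_0$. Its reproducing formula has the form
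$$v=Pv+\sum_{\mu:\ j\ge j_0}\langle v,\psi_\mu\rangle\psi_\mu,\qquad Pv=\Phi_\ell*v .$$
Here $\ell$ is a constant multiple of $4^{-j_0}$. The function $\hat\Phi\in C_c^\infty$ is even, takes values in $[0,1]$ and equals $1$ on the unit disc. We use no other property of the frame. We choose $j_0$ so that $\sigma/(4L)\le\ell\le\sigma/L$.

Let $G(x)=e^{-|x|^2/2}$ and define
$$F=c_n(-\Delta)^{(n-1)/2}G,\qquad K=-\Delta F,\qquad \phi(y)=\int_{\mathbb R}F(v,y)\,dv,$$
with $c_n>0$ chosen so that $\phi(0)=1$. The kernels $F$ and $K$ are radial, and $\hat K$ is a positive multiple of $|\xi|^{n+1}e^{-|\xi|^2/2}$. The function $\phi$ is the Fourier transform of the probability density proportional to $t^{n-1}e^{-t^2/2}$. Hence
$$\phi'(0)=0,\qquad \phi''(0)=-n,\qquad \sup_{|y|\ge y_0}|\phi(y)|<1\quad\text{for every }y_0>0. \tag{4}$$

**Definition 2.1.** For $g\in L^2(\mathbb R^2)$ and $\alpha>0$, the *post-filter* $\mathcal T(g)$ is the minimizer over $u\in L^2(\mathbb R^2)$ of
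$$\mathcal J(u)=\tfrac12\big\langle K_\sigma*(u-g),\,u-g\big\rangle+\alpha\sigma\,\mathrm{TV}(u), \tag{5}$$
where $\mathrm{TV}(u)=\int|Du|$ is the isotropic total variation.

The minimizer exists by lower semicontinuity and the Sobolev inequality $\|u\|_2\le C\,\mathrm{TV}(u)$. It is unique because $\hat K>0$ almost everywhere. By (3), the data term is the squared norm of a band-pass filtered version of $R(u-g)$.

## 3 Recovery of Edges via the Post-filter

**Definition 3.1.** An *edge system* is a family of at most $A$ simple closed curves $\Gamma_i\subset[0,1]^2$, with lengths in $[1/A,A]$ and mutual distances at least $1/A$, whose arclength parametrizations satisfy
$$\|\gamma_i\|_{C^\beta}\le A,\qquad |\gamma_i(s)-\gamma_i(t)|\ge|s-t|/A .$$
In this chord-arc condition, $|s-t|$ is the distance along the curve. The region enclosed by $\Gamma_i$ is denoted by $B_i$. The regions may be nested.

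**Definition 3.2.** A function $e$ is *$\delta$-negligible* if it is a sum of bounded functions $e_1+e_2+e_3$ such that:

- the mean of $|e_1|$ on every disc of radius $\sigma$ is at most $\delta$;
- $\sigma^n\|\nabla^ne_2\|_\infty\le\delta$;
- $\|e_3\|_\infty\le\sigma^{-1}$, and $\hat e_3$ vanishes on $|\xi|<L/(2\sigma)$.

These three parts will account for the noise, the smooth background and the missing high frequencies.

**Theorem 3.3.** *There are $p_1=p_1(n)$ and $\sigma_0=\sigma_0(n,A)>0$ with the following property. Let $u_0=\sum_i a_i\chi_{B_i}$, where the curves $\Gamma_i$ form an edge system and $1/A\le|a_i|\le A$. Suppose that $\sigma<\sigma_0$ and*
$$\delta\ge\sigma^{\beta-1},\qquad L^{p_1}\delta\le\alpha\le\min(\delta/\sigma,\ \sigma^{1/2}). \tag{6}$$
*If $g\in L^2$ and $g-u_0$ is $\delta$-negligible, then*
$$\mathcal T(g)=\sum_i b_i\chi_{\tilde B_i},$$
*where each $\tilde B_i$ is bounded by a simple closed $C^4$ curve $\tilde\Gamma_i$, and*
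$$|b_i-a_i|\le2\alpha,\qquad d_H(\tilde\Gamma_i,\Gamma_i)+|\tilde B_i\triangle B_i|\lesssim\sigma\delta .$$

Here $d_H$ is the Hausdorff distance. The proof occupies the rest of this section.

### 3.1 Reference Curves

In this section and in the Appendix, we measure lengths in units of $\sigma$. This replaces $K_\sigma$ by $K$ and $\alpha\sigma$ by $\alpha$ in (5). The curves now have lengths comparable to $1/\sigma$ and mutual distances at least $1/(A\sigma)$.

We first smooth the curves. Convolve each parametrization with a fixed $C_c^\infty$ kernel that reproduces polynomials of degree less than $n$. This changes it by $O(\sigma^{\beta-1})$ in $C^1$, so the chord-arc condition persists with a larger constant. The new parametrization satisfies
$$|\gamma^{(j)}|\le C_j\,\sigma^{\min(j,\beta)-1},\qquad j\ge1 . \tag{7}$$
The bounds $m_j=\sigma^{\min(j,\beta-1)}$ on the derivatives of $\gamma'$ obey $m_im_j\le m_{i+j}$. The chain rule therefore shows that (7) survives reparametrization by arclength.

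The old and new regions differ only within distance $C\sigma^{\beta-1}$ of the curve. Their difference has area at most $C\delta$ in each unit disc and can be included in $e_1$. From now on, $\Gamma_i$ and $B_i$ denote the smoothed objects, and $e=g-\sum a_i\chi_{B_i}$ is $C\delta$-negligible.

Orient each curve counterclockwise, with unit tangent $\tau$, inward normal $\nu$ and curvature $\kappa$. We omit the index $i$ when only one curve is involved. By (7) and the chord-arc condition,
$$x(s,y)=\gamma(s)+y\nu(s),\qquad |y|\le L,$$
defines coordinates on a *tube* about $\Gamma$, with Jacobian $1-\kappa y$. The tubes are disjoint.

Put $\eta=(\delta/\alpha)^{1/2}$ and $\rho=\alpha\eta$. By (6),
$$\eta\le L^{-p_1/2},\qquad \rho^2=\alpha\delta,\qquad \eta\rho=\delta,\qquad \sigma+\sigma^{\beta-1}/\alpha\le2\eta^2 . \tag{8}$$
None of the logarithmic exponents below depends on $p_1$. We may thus choose $p_1$ so that every quantity shown to be $O_*(\eta)$ tends to zero with $\sigma$.

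The linearized equation for the edge has an inverse of size about $1/\alpha$ on general functions. On functions that have passed through a Gaussian filter, the inverse has only logarithmic size. The following norm records this distinction.

Let $E_j(v)=v^je^{-v^2/2}$ for $0\le j\le n'$, where $n'$ is sufficiently large in terms of $n$. For functions on $\mathbb R$ of period $|\Gamma|$, let $\|\cdot\|_{(j)}$ be the $W^{j,\infty}$ norm, put $\|c\|_*=\sup_t\int_t^{t+1}|c|$, and define
$$|||h|||=\inf\Big\{\sum_j\|c_j\|_*+\alpha^{-1}\|h_0\|_{(3)}\ :\ h=\sum_jE_j*c_j+h_0\Big\}.$$
Finally, put $k(v)=K(v,0)$. The next two lemmas are proved in the Appendix.

**Lemma 3.4.** *For $b\in[1/(2A),A]$ and $\lambda\in[1/2,3/2]$, the operator*
$$MX=b\,k*X+\alpha(\lambda nX-X'')$$
*is an isomorphism from the periodic $C^2$ functions onto the periodic continuous functions, and $\|M^{-1}h\|_{(5)}\lesssim|||h|||$.*

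**Lemma 3.5.** *The following estimates hold for each curve.*

1. *In the tube, $(\nabla F*\chi_B)(x(s,y))=\phi(y)\nu(s)+O_*(\sigma)$. The error has the same bound after up to six differentiations in $(s,y)$. Outside the tube, $\nabla F*\chi_B$ and its derivatives are $O(\sigma^\infty)$.*
2. *If $Q$ is a derivative of $G$ of order at most $n+1$, and $|r|$ has integral at most $1$ on every unit disc, then $|||(Q*r)\circ\gamma|||\lesssim1$.*
3. *For bounded periodic $X$,*
$$\Big|\Big|\Big|\int_\Gamma K(\gamma(\cdot)-\gamma(t))X(t)\,dt-k*X\Big|\Big|\Big|\lesssim\eta^2\|X\|_\infty .$$
4. $|||(K*\chi_B)\circ\gamma|||+|||\kappa|||\lesssim\eta^2$.

### 3.2 Construction of a Candidate

Let $\mathcal K$ be the set of families $(X_i,\lambda_i)_i$, with $X_i$ of period $|\Gamma_i|$, such that
$$\|X_i\|_{(5)}\le\rho,\qquad |\lambda_i-1|\le1/2 .$$
This set is convex, and it is compact when the $X_i$ carry the $C^2$ topology.

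For a point of $\mathcal K$, let $\gamma_i^X=\gamma_i+X_i\nu_i$. It parametrizes a simple closed curve $\Gamma_i^X$, with interior $B_i^X$, inward unit normal $\nu_i^X$ and curvature $\kappa_i^X$. With $\mathfrak s_i=\operatorname{sgn}a_i$, set
$$b_i=a_i-\alpha\mathfrak s_i\lambda_i,\qquad u=\sum_ib_i\chi_{B_i^X},$$
$$z_1=\alpha^{-1}\nabla F*(g-u),\qquad q=-\operatorname{div}z_1=\alpha^{-1}K*(g-u).$$
The residual decomposes as
$$g-u=e+\alpha\sum_i\mathfrak s_i\lambda_i\chi_{B_i}+\sum_ib_i\big(\chi_{B_i}-\chi_{B_i^X}\big). \tag{9}$$

For the first term in (9), we claim that
$$\|\nabla^j(\nabla F*e)\|_\infty\le C_j\delta\quad(j\ge0),\qquad |||(K*e)\circ\gamma_i|||\lesssim\delta . \tag{10}$$
For $e_1$, this follows from Gaussian decay and Lemma 3.5(2). For $e_2$, it follows in the same way after $n$ derivatives are moved from $G$ onto $e_2$. For $e_3$, we may smoothly cut off $\hat F$ to the region $|\xi|\ge L/4$. The resulting kernel and its derivatives have $L^1$ norms $O(\sigma^\infty)$.

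The last term in (9) has $L^1$ norm $O(\rho)$ on every unit disc. Together with (8), (10) and Lemma 3.5(1), this gives
$$z_1=\mathfrak s_i\lambda_i\phi(y)\nu_i(s)+O_*(\eta)\ \text{ in the $i$-th tube},\qquad z_1=O_*(\eta)\ \text{ elsewhere}. \tag{11}$$
The error in the tubes has the same bound after up to three differentiations.

**Proposition 3.6.** *There is a point of $\mathcal K$, with $\|X_i\|_{(5)}\lesssim\delta$ and $\lambda_i=1+O_*(\eta)$, such that for every $i$,*
$$q=\mathfrak s_i\kappa_i^X\ \text{ on }\Gamma_i^X,\qquad \int_{\Gamma_i^X}z_1\cdot\nu_i^X=\mathfrak s_i|\Gamma_i^X| . \tag{12}$$

**Proof.** Fix one curve and put
$$\mathcal N=\alpha\big(\mathfrak s\,q\circ\gamma^X-\kappa^X\big).$$
We expand $\mathcal N$ using (9). The other curves contribute $O(\sigma^\infty)$. With all errors measured in $\|\cdot\|_{(3)}$, we have
$$\begin{aligned}
(K*e)\circ\gamma^X&=(K*e)\circ\gamma+O_*(\delta\rho),\\
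(K*\chi_B)\circ\gamma^X&=(K*\chi_B)\circ\gamma+nX+O_*(\sigma\rho+\rho^2),\\
\big(K*(\chi_B-\chi_{B^X})\big)\circ\gamma^X&=\int_\Gamma K(\gamma(\cdot)-\gamma(t))X(t)\,dt+O_*(\rho^2),\\
\kappa^X&=\kappa+X''+O_*(\sigma\rho+\rho^2).
\end{aligned}$$

The first line follows from (10). For the second, Lemma 3.5(1) gives $K*\chi_B=-\phi'(y)+O_*(\sigma)$ in the tube, together with derivatives. We then apply Taylor's formula in $y$ and use (4). The third line follows by Taylor's formula from
$$K*(\chi_B-\chi_{B^X})(x')=\int_\Gamma\int_0^{X(t)}K\big(x'-x(t,y)\big)\,(1-\kappa(t)y)\,dy\,dt .$$
The fourth follows from (7) and the formula
$$\kappa^X=\frac{(1-\kappa X)\big(\kappa(1-\kappa X)+X''\big)+X'(\kappa'X+2\kappa X')}{\big((1-\kappa X)^2+X'^2\big)^{3/2}} .$$

Let $M$ be the operator of Lemma 3.4 with parameters $|b_i|$ and $\lambda_i$. The four expansions, (10) and Lemma 3.5(3)–(4) give $\mathcal N=MX+h$, where
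$$|||h|||\lesssim\delta+\alpha\eta^2+\eta^2\rho+\frac{\delta\rho+\rho^2}{\alpha}+\sigma\rho+\rho^2\lesssim\delta .$$
The last step uses (8).

Now consider the map defined, for each curve, by
$$X\longmapsto-M^{-1}h,\qquad \lambda\longmapsto\lambda+1-\frac{\mathfrak s}{|\Gamma^X|}\int_{\Gamma^X}z_1\cdot\nu^X .$$
By Lemma 3.4, the new $X$ satisfies $\|X\|_{(5)}\lesssim\delta=\eta\rho$. By (11), the new $\lambda$ is $1+O_*(\eta)$. Hence the map takes $\mathcal K$ into itself.

The map is continuous, because $h\in C^0$ and the isomorphism $M:C^2\to C^0$ depend continuously on the point of $\mathcal K$. Schauder's theorem gives a fixed point. At that point $\mathcal N=0$ and the second identity in (12) holds. $\square$

### 3.3 Optimality of the Candidate

**Proof of Theorem 3.3.** Take the point given by Proposition 3.6. We add a divergence-free field to $z_1$ to obtain a field $z$ such that
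$$-\operatorname{div}z=q,\qquad z=\mathfrak s_i\nu_i^X\ \text{ on }\Gamma_i^X,\qquad |z|\le1\ \text{ on }\mathbb R^2 . \tag{13}$$

*The correction.* Let $\perp$ denote counterclockwise rotation by $\pi/2$. On each curve, define $V(s)$ by
$$V^\perp=\mathfrak s\nu^X-z_1\circ\gamma^X .$$
By (11) and Proposition 3.6, $\|V\|_{(3)}\lesssim\eta$. By the second identity in (12), the function
$$S_0(s)=\int_0^sV\cdot(\gamma^X)'$$
is periodic. It satisfies $|S_0'|\lesssim\eta$ and $|S_0|\lesssim\eta/\sigma$.

Regard $S_0$ as a function on $\bigcup_i\Gamma_i$. The chord-arc condition and the separation of the curves show that its Euclidean Lipschitz constant is $O_*(\eta)$. Extend it to the plane with the same Lipschitz constant and mollify at unit scale. We obtain a function $S_1$ with
$$\|\nabla^jS_1\|_\infty\lesssim\eta\quad(1\le j\le4),\qquad |S_1\circ\gamma^X-S_0|\lesssim\eta .$$

Let $\zeta\in C_c^\infty(-1,1)$ equal $1$ near $0$. In each tube, put
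$$S_2(x(s,y))=\zeta(y)\Big[(S_0-S_1\circ\gamma^X)(s)+\big(y-X(s)\big)\big((V-\nabla S_1\circ\gamma^X)\cdot\nu\big)(s)\Big],$$
and let $S_2=0$ elsewhere. Then $S_2\in C^3$, with norm $O_*(\eta)$.

The sum $S=S_1+S_2$ satisfies $S\circ\gamma^X=S_0$ and $\partial_yS=V\cdot\nu$ on $\Gamma^X$. Since $(\gamma^X)'$ and $\nu$ span the plane, $\nabla S=V$ on $\Gamma^X$. Thus $z=z_1+(\nabla S)^\perp$ has the first two properties in (13).

*The bound $|z|\le1$.* On $\Gamma^X$ we have $z=\mathfrak s\nu^X$, and so
$$\operatorname{div}z=-\mathfrak s\kappa^X+\nu^X\cdot\partial_{\nu^X}z .$$
By the first identity in (12), the last term vanishes. Hence the normal derivative of $|z|^2$ is zero on $\Gamma^X$. Its tangential derivative is also zero, since $|z|=1$ there.

By (4), there is $y_0>0$ such that $(\phi^2)''\le-n$ on $[-y_0,y_0]$. On that interval, (11) gives
$$\partial_y^2|z|^2=(\phi^2)''+O_*(\eta)<0 .$$
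For each $s$, the function $y\mapsto|z(x(s,y))|^2$ is therefore concave on $[-y_0,y_0]$. It has a critical point with value $1$ at $y=X(s)$, so it is at most $1$ there. In the rest of the tube, $|z|\le|\phi(y)|+O_*(\eta)<1$ by (4). Outside the tubes, $|z|=O_*(\eta)$. This proves (13).

*Conclusion.* For every $v\in L^2$ of finite total variation,
$$\langle q,v\rangle=\int z\cdot Dv\le\mathrm{TV}(v),$$
with equality for $v=u$. The integration by parts is justified by a cutoff at radius $T$, which produces an error at most $C\|v\|_{L^2(|x|>T)}$. It follows that
$$\mathcal J(v)-\mathcal J(u)=\tfrac12\langle K*(v-u),v-u\rangle+\alpha\big(\mathrm{TV}(v)-\langle q,v\rangle\big)\ge0 .$$
Hence $u=\mathcal T(g)$.

The curves $\Gamma_i^X$ arise from the original ones by displacements of size $C\sigma^{\beta-1}+\|X_i\|_\infty\lesssim\delta$. Returning to the original unit of length gives the stated estimates. $\square$

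## 4 Inversion of Noisy Radon Data

Let $\mathcal F^\beta(A)$ be the class of images
$$f=f_0+\sum_{i\ge1}f_i\chi_{B_i}$$
with the following properties:

- the curves $\Gamma_i$ form an edge system;
- $\|f_i\|_{C^\beta(\mathbb R^2)}\le A$ for $i\ge0$, and $f_0$ is supported in $[0,1]^2$;
- $|f_i|\ge1/A$ on $\Gamma_i$ for $i\ge1$.

Let $\mathcal F_c^\beta(A)$ be the subclass in which each $f_i$ with $i\ge1$ is constant. The background $f_0$ remains arbitrary. We measure errors in the norm $\|\cdot\|$ of $L^2([0,1]^2)$.

Choose
$$\sigma=\varepsilon^{2/(2\beta+1)},\qquad\text{so that}\qquad \varepsilon\sigma^{-3/2}=\sigma^{\beta-1}.$$
As in [5, 9], we estimate $Pf$ using the functions
$$U_x=(4\pi)^{-1}R(-\Delta)^{1/2}\Phi_\ell(x-\cdot).$$
By (3), $\langle Rf,U_x\rangle=Pf(x)$. With $\Omega=[-1,2]^2$, the coarse-scale reconstruction is
$$g(x)=\chi_\Omega(x)\langle Y,U_x\rangle=Pf(x)+r(x).$$

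Outside $\Omega$, we have $r=-Pf=O(\sigma^\infty)$. On $\Omega$, $r$ is a smooth centered Gaussian field. By (3), its derivatives of order $j$ have variance at most $C_j\varepsilon^2\ell^{-3-2j}$. Sobolev embedding on squares of side $\ell$, Gaussian concentration and a union bound give
$$\mathbb P\Big(\sup_\Omega|r|>t\,\varepsilon\ell^{-3/2}\Big)\le C\ell^{-2}e^{-t^2/C}.$$
Consequently, the event
$$\mathcal G=\{\|r\|_\infty\le\sigma^{\beta-1}L^3\}$$
has probability $1-O(\sigma^\infty)$, uniformly in $f$.

For constant jumps, our estimator is $g+(I-P)\mathcal T(g)$. Its coarse-scale part comes from the data, and its directional shearlet part comes from the post-filter.

### 4.1 Modified Post-filter

For variable jumps, we first divide $g$ by a smooth estimate $w$ of the size of the jump. The two values of $f$ at an edge are the roots of a quadratic polynomial with smooth coefficients. These coefficients can be found from convex constraints.

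Choose $\omega\in\operatorname{span}\{E_0,\dots,E_{n-1}\}$ with integral $1$ and vanishing moments of orders $1,\dots,n-1$. Define
$$\bar g=(\omega\otimes\omega)_\sigma*g,\qquad \mathcal D=\Big\{\sigma|\nabla F_\sigma*g|\ge\frac1{2A}\Big\},$$
$$\mathcal U=\{x:\ \sigma L\le\operatorname{dist}(x,\mathcal D)\le4\sigma L\}.$$
Consider the pairs $(h_1,h_2)$ satisfying
$$\|h_1\|_{C^\beta}+\|h_2\|_{C^\beta}\le L,\qquad |\bar g^2-h_1\bar g+h_2|\le\sigma^{\beta-1}L^4\ \text{ on }\mathcal U . \tag{14}$$
Take the pair of least norm in $L^2(e^{-|x|}dx)$ and put
$$w=\Theta(h_1^2-4h_2). \tag{15}$$
Here $\Theta$ is a fixed smooth positive function, constant outside a compact set, with $\Theta(t)=\sqrt t$ on $[1/(2A^2),2A^2]$. If (14) is infeasible, put $w=1$. In all cases, $1/C\le w\le C$.

Call a bounded function *$\delta$-flat* if, on every disc of radius $\sigma$, it is uniformly within $\delta$ of a polynomial of degree less than $n$.

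**Lemma 4.1.** *Let $f\in\mathcal F^\beta(A)$. Let $\mathfrak s_i$ be the sign of $f_i$ on $\Gamma_i$, and put $u_0=\sum\mathfrak s_i\chi_{B_i}$. On $\mathcal G$, for small $\varepsilon$, we have $\|1/w\|_{C^\beta}\lesssim1$, and both $f-wu_0$ and $f/w-u_0$ are $O_*(\sigma^{\beta-1})$-flat.*

**Proof.** Write $\Gamma=\bigcup\Gamma_i$. As in (10), the Gaussian filters reduce $Pf-f$ to $O(\sigma^\infty)$. Hence
$$\sigma\nabla F_\sigma*g=\sigma F_\sigma*Df+o(1)$$
uniformly. The absolutely continuous part of $Df$ contributes $O(\sigma)$. The jump part contributes $f_i\nu_i+o(1)$ on $\Gamma_i$, because $\phi(0)=1$. It contributes $o(1)$ at distance at least $\sigma L$ from $\Gamma$.

Thus $\mathcal D$ contains $\Gamma$ and lies within distance $\sigma L$ of it. Every point of $\mathcal U$ has distance from $\Gamma$ in $[\sigma L,5\sigma L]$. Conversely, every point whose distance from $\Gamma$ lies in $[2\sigma L,4\sigma L]$ belongs to $\mathcal U$. The vanishing moments and decay of $\omega$ give $|\bar g-f|\le C\sigma^{\beta-1}L^3$ on $\mathcal U$.

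In a fixed neighborhood of $\Gamma_i$, the image equals a $C^\beta$ function $f^-$ outside $B_i$ and $f^+=f^-+f_i$ inside. The pairs $(f^++f^-,f^+f^-)$, glued by smooth cutoffs, satisfy (14). So (14) is feasible.

For any feasible pair, the functions
$$H^\pm=(f^\pm)^2-h_1f^\pm+h_2$$
have $C^\beta$ norms $O_*(1)$. They are $O_*(\sigma^{\beta-1})$ on the respective discs of radius $\sigma L$ centered at $\gamma_i(s)\pm3\sigma L\nu_i(s)$. Taylor approximation and the equivalence of norms on polynomials extend this bound to the concentric discs of radius $5\sigma L$. Both bounds therefore hold within distance $2\sigma L$ of $\Gamma_i$.

Since $H^+-H^-=f_i(f^++f^--h_1)$, we obtain there
$$h_1=f^++f^-+O_*(\sigma^{\beta-1}),\qquad h_2=f^+f^-+O_*(\sigma^{\beta-1}).$$
Hence $w=|f_i|+O_*(\sigma^{\beta-1})$ in the same region.

On a disc of radius $\sigma$ that meets $\Gamma_i$, the only discontinuous term of $f-wu_0$ is $(f_i-\mathfrak s_iw)\chi_{B_i}$, which is $O_*(\sigma^{\beta-1})$. The remaining terms have $C^\beta$ norm $O_*(1)$, as do $w$ and $1/w$ by (14) and (15). Taylor's formula proves flatness on these discs, and also on discs that miss $\Gamma$. $\square$

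### 4.2 Estimation Rate

The estimator is
$$\tilde u=\mathcal T(g/w),\qquad \tilde f=g+(I-P)(w\tilde u),\qquad \alpha=\sigma^{\beta-1}L^{p_0}. \tag{16}$$

**Theorem 4.2.** *There are exponents $p_0$ and $p$, depending only on $n$, such that for $\beta\in[2,n]$ and all sufficiently small $\varepsilon$, the estimator (15)–(16) satisfies*
$$\sup_{f\in\mathcal F^\beta(A)}\mathbb E\|\tilde f-f\|^2\le C\log^p(\varepsilon^{-1})\,\varepsilon^{2\beta/(2\beta+1)} .$$
*Moreover, with probability $1-O(\varepsilon^\infty)$, the function $\tilde u$ is piecewise constant. It has exactly one closed edge $\tilde\Gamma_i$ for each $\Gamma_i$ and no other edge, and*
$$\|\tilde f-f\|^2+\max_i d_H(\tilde\Gamma_i,\Gamma_i)\le C\log^p(\varepsilon^{-1})\,\varepsilon^{2\beta/(2\beta+1)} .$$
*On $\mathcal F_c^\beta(A)$, the same conclusions hold with $w\equiv1$.*

**Proof.** We begin with an observation on a $\delta$-flat function $e$. Let $\psi$ be a smooth kernel, supported in the unit disc, that reproduces polynomials of degree less than $n$. Then $e_2=\psi_\sigma*e$ satisfies
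$$\|e-e_2\|_\infty+\sigma^n\|\nabla^ne_2\|_\infty\le C\delta .$$
So $e$ is $C\delta$-negligible. Since $\Phi$ also reproduces polynomials and $\ell\le\sigma$, we have
$$\|(I-P)e\|_\infty\le C\delta . \tag{17}$$

Now work on $\mathcal G$. If $w$ is given by (15), take $u_0$ from Lemma 4.1. If $f\in\mathcal F_c^\beta(A)$ and $w\equiv1$, take $u_0=f-f_0$. The conclusions of that lemma then hold trivially. In both cases,
$$\frac gw-u_0=\Big(\frac fw-u_0\Big)+\frac rw+\frac{Pf-f}{w}.$$
The first two terms are $O_*(\sigma^{\beta-1})$-negligible.

For the third term, put $w_1=\Phi_\sigma*(1/w)$. Then $\|1/w-w_1\|_\infty\lesssim\sigma^\beta$, and the spectrum of $w_1$ lies in $|\xi|\le C/\sigma$. The product $w_1(Pf-f)$ is bounded by $C$ and has spectrum in $|\xi|\ge(L-C)/\sigma$. It is therefore an admissible $e_3$.

We conclude that $g/w-u_0$ is $\delta$-negligible with $\delta=\sigma^{\beta-1}L^{p_2}$, for some $p_2=p_2(n)$. With $p_0=p_1+p_2$, condition (6) holds for small $\varepsilon$. Theorem 3.3 gives the assertions about the edges, together with
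$$\|\tilde u-u_0\|_2^2\lesssim\alpha^2+\sigma\delta\lesssim\sigma^{2\beta-2}+\sigma^\beta .$$

Next, write
$$\tilde f-f=r+(I-P)\big(w(\tilde u-u_0)\big)-(I-P)(f-wu_0).$$
The operator $I-P$ is a contraction on $L^2$. The first and last terms are uniformly $O_*(\sigma^{\beta-1})$, by the definition of $\mathcal G$, Lemma 4.1 and (17). Since $2\beta-2\ge\beta$,
$$\|\tilde f-f\|^2\lesssim\sigma^\beta=\varepsilon^{2\beta/(2\beta+1)}\qquad\text{on }\mathcal G .$$

Finally, comparison with $u=0$ in (5) always gives $\|\tilde u\|_2\le C(\alpha\sigma)^{-1}\|g\|_2^2$. Every moment of $\|g\|_2$ is bounded uniformly in $\varepsilon$. By the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes $O(\sigma^\infty)$ to the risk. $\square$

The smoothness need not be known in advance, as Lepskii's method [15] shows.

**Corollary 4.3.** *There is an estimator, depending on $n$, $A$ and $\varepsilon$ but not on $\beta$, whose MSE on $\mathcal F^\beta(A)$ is of order (2) for every $\beta\in[2,n]$.*

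**Proof.** After enlarging $A$ by a factor depending on $n$, an image of smoothness $\beta$ belongs to all the classes of smaller smoothness. Let $\tilde f_j$ be the estimator (16) for $\beta_j=2+j/\log(\varepsilon^{-1})\le n$, and put
$$t_j^2=\log^{p+1}(\varepsilon^{-1})\,\varepsilon^{2\beta_j/(2\beta_j+1)}.$$
Select the largest $j$ such that $\|\tilde f_j-\tilde f_i\|\le2t_i$ for all $i\le j$.

Let $j_*$ be the largest index with $\beta_{j_*}\le\beta$. With probability $1-O(\varepsilon^\infty)$, we have $\|\tilde f_i-f\|\le t_i$ for all $i\le j_*$. The selected index is then at least $j_*$, and the error is at most $3t_{j_*}$. The quantity $t_{j_*}^2$ is of order (2), with $p$ increased by one. The exceptional event is treated as in Theorem 4.2. $\square$

We close by showing that the exponent is optimal. The argument extends the hypercube construction used in [1] for $\beta=2$.

**Theorem 4.4.** *If $A$ is sufficiently large in terms of $\beta$, there is $c>0$ such that, for small $\varepsilon$,*
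$$\inf_{\tilde f}\ \sup_{f\in\mathcal F_c^\beta(A)}\mathbb E\|\tilde f-f\|^2\ge c\,\big(\varepsilon^2/\log\varepsilon^{-1}\big)^{\beta/(2\beta+1)} .$$
*The same lower bound holds for the expected Hausdorff error of any estimator of the edges.*

**Proof.** Fix a nonzero $\psi\in C_c^\infty(0,2\pi)$ with $\psi\ge0$. For $a\in\{0,1\}^N$, let $B_a$ be the region whose radius function about $(1/2,1/2)$ is
$$\frac14+N^{-\beta}\sum_{j=0}^{N-1}a_j\psi(N\vartheta-2\pi j).$$
For large $A$ and $N$, the functions $\chi_{B_a}$ belong to $\mathcal F_c^\beta(A)$.

Changing $a_j$ changes the region by a set $Z_j$. These sets are disjoint and have equal areas of order $N^{-\beta-1}$. Each lies in an annular sector of length $C/N$ and width $CN^{-\beta}$. Hence
$$\sup_x\int_{Z_j}\frac{dx'}{|x-x'|}\le CN^{-\beta}\log N,$$
and (3) gives $\|R\chi_{Z_j}\|_2^2\le CN^{-2\beta-1}\log N$.

Take $N$ to be a large multiple of $(\varepsilon^{-2}\log\varepsilon^{-1})^{1/(2\beta+1)}$. Neighboring hypotheses then have Kullback–Leibler divergence at most $1/2$. By Assouad's lemma [18, Theorem 2.12], every estimator of $a$ has worst-case expected Hamming error at least $cN$. The MSE is therefore at least $cN\cdot N^{-\beta-1}=cN^{-\beta}$.

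Two neighboring curves are at Hausdorff distance of order $N^{-\beta}$. Testing between them gives the second assertion. $\square$

## 5 Appendix. Proofs from Section 3

**Proof of Lemma 3.4.** Integrating $\hat K$ in its second variable gives $\hat k(\xi)=\pi_n(\xi^2)e^{-\xi^2/2}$, where $\pi_n$ is a polynomial with positive coefficients. The symbol
$$\hat M(\xi)=b\hat k(\xi)+\alpha(\lambda n+\xi^2)$$
therefore satisfies
$$\hat M\ge C^{-1}\max(e^{-\xi^2/2},\alpha),\qquad |\hat M'|\le C(1+|\xi|)\hat M .$$
In particular, $M$ is injective on periodic functions.

Define kernels $m_j$ by $\hat m_j=\hat E_j/\hat M$. For $i\le6$, the function $\xi^i\hat m_j$ and its derivative are bounded by
$$C(1+|\xi|)^{n'+7}\min\big(1,\ \alpha^{-1}e^{-\xi^2/2}\big).$$
Since $\log(1/\alpha)\le nL$, this majorant has $L^2$ norm $O_*(1)$. The inequality $\|m\|_1\le C\|\hat m\|_{H^1}$ gives $\|m_j\|_{W^{6,1}}\lesssim1$. Thus $M^{-1}(E_j*c)=m_j*c$, and
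$$\|m_j*c\|_{(5)}\le C\|m_j\|_{W^{6,1}}\|c\|_*\lesssim\|c\|_* . \tag{18}$$

The kernel $k$ is a linear combination of the $E_j$. For a continuous periodic $h_0$, the equation $MX=h_0$ is therefore solved by
$$X=\alpha^{-1}(\lambda n-\partial^2)^{-1}\big(h_0-bM^{-1}(k*h_0)\big).$$
The operator $(\lambda n-\partial^2)^{-1}$ is convolution with a two-sided exponential. It maps $C^0$ to $C^2$ and $W^{3,\infty}$ to $W^{5,\infty}$, with norms independent of the period. This proves surjectivity and, by (18), the bound $\|M^{-1}h_0\|_{(5)}\lesssim\alpha^{-1}\|h_0\|_{(3)}$. Combining it with (18) proves the lemma. $\square$

**Proof of Lemma 3.5.** We use the following truncation throughout. Suppose that $|y|\le L$ and $L^2\le|v|\le|\Gamma|/2$. The chord-arc condition gives $|\gamma(t+v)-x(t,y)|\ge|v|/C$. After differentiating under the integral sign, we may therefore discard the range $|v|>L^2$ at a cost $O(\sigma^\infty)$. We may restore that range in the approximating Gaussian integrals at the same cost.

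(1) Since $D\chi_B=\nu\,ds$,
$$(\nabla F*\chi_B)(x(s,y))=\int_{-|\Gamma|/2}^{|\Gamma|/2}F\big(x(s,y)-\gamma(s+v)\big)\,\nu(s+v)\,dv .$$
For $|v|\le L^2$, (7) gives
$$|x(s,y)-\gamma(s+v)|^2=v^2+y^2+O_*(\sigma),\qquad \nu(s+v)=\nu(s)+O_*(\sigma),$$
together with derivatives in $(s,y)$. Since $F$ is a smooth function of $|x|^2$ with bounded derivatives, the first assertion follows. The second follows from Gaussian decay.

The remaining parts rest on one expansion. Let $Q$ be a derivative of $G$ of order at most $n+1$. We claim that, for $|y|\le L$ and $|v|\le L^2$,
$$Q\big(\gamma(t+v)-x(t,y)\big)=Q\big(v\tau(t)-y\nu(t)\big)+\sum_{j\le n'}c_j(t,y)E_j(v)+\varrho(t,y,v), \tag{19}$$
where $|c_j|\lesssim\sigma$ and $|\partial_v^i\varrho|\lesssim\sigma^{\beta-1}$ for $i\le3$.

To prove this, write
$$\gamma(t+v)-\gamma(t)=v\tau(t)+d_t(v)+O_*(\sigma^{\beta-1}),\qquad d_t(v)=\sum_{j=2}^{n-1}\frac{\gamma^{(j)}(t)}{j!}v^j .$$
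By (7) and $n\ge\beta$, the remainder has the same bound after three differentiations in $v$. Its effect on $Q$ can be included in $\varrho$.

The coefficients of $d_t$ are $O(\sigma)$. Expand $Q$ about $v\tau-y\nu$ to order $n-1$ in the increment $d_t(v)$. The Taylor remainder and its first three $v$-derivatives are $O_*(\sigma^n)$. Each term of positive order is $e^{-(v^2+y^2)/2}$ times a polynomial in $(v,y)$. This polynomial has coefficients $O(\sigma)$ and degree bounded in terms of $n$. Taking $n'$ large enough proves (19).

The coefficients in (19) depend on $(t,y)$ but not on $v$. Hence setting $v=s-t$ and integrating in $t$ produces convolutions $E_j*c_j$.

(2) The part of $r$ outside the tube contributes $O(\sigma^\infty)$ in $\|\cdot\|_{(3)}$. Inside the tube, integrate (19) against $r(x(t,y))(1-\kappa(t)y)\,dy\,dt$. The leading term of (19) is itself a combination of the $E_j(v)$ with bounded coefficients. We obtain
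$$(Q*r)\circ\gamma=\sum_jE_j*c_j+h_0,\qquad \|c_j\|_*\lesssim1,\qquad \|h_0\|_{(3)}\lesssim\sigma^{\beta-1}\le\alpha .$$

(3) Apply (19), by linearity, to $K$ with $y=0$, and integrate against $X(t)\,dt$. Since $K$ is radial, the leading term gives $k*X$. The other terms have norm $|||\cdot|||$ at most $O_*(\sigma+\sigma^{\beta-1}/\alpha)\|X\|_\infty$. Now use (8).

(4) We have
$$(K*\chi_B)(\gamma(s))=-\int_\Gamma\nu(t)\cdot\nabla F\big(\gamma(s)-\gamma(t)\big)\,dt .$$
Apply (19) to the components of $\nabla F$ with $y=0$. The leading term $\nu(t)\cdot\nabla F(v\tau(t))$ vanishes because $F$ is radial. The other terms are bounded as in (3).

For the curvature, let $\omega$ be the kernel of Section 4.1 and write $\kappa=\omega*\kappa+h_0$. Then $\|\kappa\|_*\le C\sigma$. The vanishing moments of $\omega$ and (7) give
$$\|h_0\|_{(3)}\le C\|\kappa^{(n)}\|_{(3)}\le C\sigma^{\beta-1}.$$
By (8), $|||\kappa|||\lesssim\eta^2$. $\square$
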